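# Coded MapReduce under Worst-Case Map Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coded MapReduce, each of $N$ subfiles is assigned to $pK$ of $K$ servers, and work on it stops once $rK$ of them have mapped it. When these finishers are uniformly random, coding reduces the shuffling load by a factor $rK$. We ask what can be guaranteed when they are arbitrary. We keep the $Q$ reducers fixed and evenly spread, allow intermediate values to be split, and assume that $\binom{K}{pK}$ divides $N$. We show that the minimax load is $(1+o(1))\,QN\big(1-\frac{r(K+1)}{pK+1}\big)$ as $pK\to\infty$, and that the formula is exact for all parameters if a central sender knows every value. For fixed $p>r$ the load is therefore asymptotic to $QN(1-r/p)$, and the guaranteed coding gain is bounded. We then suppose that no server aborts more than a fraction $\alpha$ of its tasks. If $r\le 1/2$, and this cap is at least two tasks and at least twice the average, the minimax load is $QN\big(\alpha(1-\frac rp)+\frac1{pK}\big)$ up to absolute constant factors.

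## I. Introduction

Coded MapReduce, introduced by Li, Maddah-Ali and Avestimehr [1], shortens the shuffling phase of MapReduce [2] by mapping each subfile at several servers and then multicasting coded messages, as in coded caching [3], [4]. The model of [1] has two redundancy parameters. A subfile is *assigned* to $pK$ servers, but it is *mapped* only by the first $rK$ that finish, and the others abort it. So the controller chooses the assignment, but not the side information that is available for shuffling.

In [1] the finishers of each subfile are uniformly random, and the average load is $QN(1-r)/(rK)+o(N)$. The converse of Li, Maddah-Ali, Yu and Avestimehr [5] shows that this is optimal. The leading term does not depend on $p$, so spare assignments appear to cost no communication. However, finishers need not be uniform. Some servers are always faster than others, and some slow down together.

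In this paper we determine the load that can be guaranteed for *every* choice of finishers. The answer depends strongly on the number $\delta=(p-r)K$ of spare servers per subfile. For fixed $r<1$, a coding gain linear in $K$ can be guaranteed only if $\delta=O(1)$. We also find the order of the load when the tasks aborted by each server are capped. For fixed $r\le1/2$ and a cap of twice the average, the linear gain survives exactly up to $\delta=O(\sqrt K)$.

The closest earlier work concerns stragglers. The schemes of [6], [7] treat linear jobs. Yan, Wigger, Yang and Tang [8] find the optimal tradeoff for general jobs, and Li, Cheng and Wu [9] allow both arrivals and disconnections. In these models a straggler is removed entirely, and the remaining servers do the reducing. In the model of [1], a server may finish some tasks and abort others, and it remains a reducer.

Wang and Wu [10] give shuffling schemes for an arbitrary given placement, with sufficient conditions for meeting the converse of [5]. That converse depends only on replication counts, so here it gives $QN(1-r)/(rK)$ for every execution. For fixed $p>r$, this is below the true worst case by a factor of order $K$. To our knowledge, the minimax problem has not been studied before.

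Section II states the problem and Section III gives an example. The results are in Section IV. Section V describes the schemes for arbitrary executions, Section VI proves the lower bounds, and Section VII proves the upper bound for capped executions. Section VIII concludes.

## II. Problem Statement

We use the model of [1], and write
$$m=pK,\qquad t=rK,\qquad \delta=m-t,$$
where $1\le t\le m\le K$ are integers. Let $[K]=\{1,\dots,K\}$.

*Map tasks assignment.* Subfile $n$ is assigned to a set $A_n$ of $m$ servers, and every server is assigned $pN$ subfiles. We assume throughout that $\binom Km$ divides $N$. The *batch assignment* of [1] gives the same number of subfiles to each $m$-set of servers.

*Map tasks execution.* An *execution* is a choice of sets $T_n\subseteq A_n$ of size $t$. The servers in $T_n$ map Subfile $n$ and learn its $Q$ intermediate values, of $F$ bits each. The $\delta$ servers in $D_n=A_n\setminus T_n$ abort it and learn nothing about it.

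*Reduce tasks.* The keys are divided in advance into $K$ sets of size $Q/K$, one for each server. The *packet* $V_{k,n}$ consists of the values of Server $k$'s keys in Subfile $n$. Server $k$ needs $V_{k,n}$ for all $n$.

**Definition 1.** A shuffling scheme is chosen with knowledge of the execution. Each server multicasts a message of fixed length, which may be any function of the values it has mapped. Every server must recover its packets, whatever the values are. The load of the scheme is the total number of bits divided by $F$. The *load of the execution* is the infimum over $F$ and over schemes.

The infimum over $F$ lets us cut packets in rational proportions, and regard the pieces as strings over a field with at least $K$ elements. Sending $N$ packets costs a load of $QN/K$.

**Definition 2.** $L_{\rm wc}$ is the minimum over assignments of the maximum load over executions. $L_{\rm hub}$ is the same quantity when a *hub* that knows all values may also transmit. For an integer $b$ and $\alpha=b/(pN)$, we define $L_{\rm wc}(\alpha)$ like $L_{\rm wc}$, but admit only executions in which each server aborts at most $b$ tasks.

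For comparison, uncoded shuffling has load $QN(1-r)$ in every execution.

## III. A Motivating Example

Let $K=Q=N=4$, $m=3$ and $t=2$, and assign Subfile $n$ to every server except Server $n$. The uncoded load is 8, so a coding gain of $t$ would give load 4.

Suppose that servers with larger indices always finish first. Then
$$T_1=T_2=\{3,4\},\qquad T_3=\{2,4\},\qquad T_4=\{2,3\}.$$
Server 1 has mapped nothing, so the transmissions alone determine its four packets. Server 2 knows nothing about Subfiles 1 and 2, and needs two more packets. This forces a load of at least 6 (Lemma 2 below).

With a hub, 6 suffices in every execution. Let $d(n)$ be the server that aborts Subfile $n$, and let $a_1,\dots,a_4$ be distinct field elements. The hub sends the four packets $V_{d(n),n}$ and the two coefficients of
$$\sum_{n=1}^4 V_{n,n}\,(z-a_{d(n)}).$$
Server $k$ substitutes $z=a_k$. The terms from the subfiles that it aborted vanish. It subtracts the terms from the subfiles that it mapped, and recovers $V_{k,k}$.

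The main difficulty in general is to do as well without the hub.

## IV. Main Results

Define
$$L_0=QN\left(1-\frac{r(K+1)}{pK+1}\right)=\frac{QN}{K}\left(\delta+\frac{(K-m)(\delta+1)}{m+1}\right).\tag{1}$$
Since $\frac{\delta+1}{m+1}\ge\frac\delta m$, we have $L_0\ge QN\delta/m=QN(1-r/p)$.

**Theorem 1.** *In the model of Section II, $L_{\rm hub}=L_0$. Without a hub, for $m\ge2$,*
$$L_0\le L_{\rm wc}\le\min\left\{\frac{m+1}{t}\,L_0,\ \ QN\left(1-\frac rp+4\sqrt{\frac{\ln m}{m}}\right)\right\}.\tag{2}$$
*The upper bounds are achieved by the batch assignment and linear shuffling.*

**Corollary 1.** *As $m\to\infty$, we have $L_{\rm wc}=(1+o(1))L_0$, uniformly in the other parameters. In particular, for fixed $p>r$ and $K\to\infty$,*
$$\frac{L_{\rm wc}}{QN}\to1-\frac rp .$$

*Proof.* If $\delta\le m^{3/4}$, use the first upper bound in (2). Otherwise $L_0\ge QNm^{-1/4}$, and the second upper bound is at most $(1+4m^{-1/4}\sqrt{\ln m})L_0$. ∎

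*Remark 1.* For fixed $p>r$, the guaranteed gain over uncoded shuffling tends to the constant $p(1-r)/(p-r)$. Even one spare server matters. For $\delta=1$ we get $L_0=QN(2-r)/(t+2)$, which for fixed $r$ and large $K$ is more than twice the load at $\delta=0$.

*Remark 2.* No adversary is needed to produce a bad execution. Under the batch assignment, the load is at least $L_0$ whenever the servers finish according to one fixed ranking. Take $K=10$ and $m=7$, as in the numerical study of [1], and $t=6$. The average load for uniform finishers and large $N$ is about $0.067\,QN$. The minimax load lies between $0.175\,QN$ and $0.2\,QN$, by (1) and (4) below.

The next theorem shows that the hub does help, and that the exponent $1/2$ in the error term of (2) cannot be improved.

**Theorem 2.** *For every sufficiently large $m$ there is a $t$ such that, for all $K\ge m^2$,*
$$L_{\rm wc}\ge L_0+\frac{QN}{3\sqrt{m\ln m}} .$$

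A fixed ranking leaves the slowest servers with almost nothing mapped. One may therefore ask whether the linear gain returns when every server completes most of its work. The average server aborts $(p-r)N$ tasks.

**Theorem 3.** *Let $b$ be an integer with $\max\{2,\,2(p-r)N\}\le b\le pN$, and let $\alpha=b/(pN)$. For an absolute constant $C$,*
$$\max\left\{\frac{\alpha\delta}{96\,m},\ \frac{1-r}{t+1}\right\}\le\frac{L_{\rm wc}(\alpha)}{QN}\le C\,\frac{\alpha\delta+1}{m}.\tag{3}$$
*Hence, if also $r\le1/2$,*
$$L_{\rm wc}(\alpha)=\Theta\left(QN\left[\alpha\Big(1-\frac rp\Big)+\frac1{pK}\right]\right).$$

*Remark 3.* The penalty is a product: the fraction of its servers that a subfile loses, times the fraction of its subfiles that a server may lose. For fixed $r\le 1/2$ and $b$ as in Theorem 3, the guaranteed gain is linear in $K$ if and only if $\alpha\delta=O(1)$. With no cap, this means $\delta=O(1)$. With a cap of twice the average, $\alpha=2\delta/m$, it means $\delta=O(\sqrt K)$.

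## V. Shuffling after an Arbitrary Execution: Description and Analysis

This section proves the upper bounds of Theorem 1, using the batch assignment.

### A. A polynomial code

The following code is a transposed form of the partial-clique code of Birk and Kol [11]. Polynomials with prescribed roots are used in a similar way in gradient coding [12].

**Lemma 1.** *Each server $k$ in a set $B$ wants a symbol $u_k$. Suppose that $u_k$ is known to all members of $B\setminus(\{k\}\cup R_k)$, where $R_k\subseteq B\setminus\{k\}$ and $|R_k|\le d$. Then a sender that knows all the symbols can deliver them with $d+1$ symbols.*

*Proof.* Fix distinct field elements $a_j$, $j\in B$, and send the coefficients of
$$\sum_{k\in B}u_k\prod_{j\in R_k}(z-a_j).$$
Server $j$ evaluates this at $a_j$. The coefficient of $u_j$ is nonzero, and every other term either vanishes or is known to Server $j$. ∎

We apply the lemma to strings one position at a time, so the sets $R_k$ may vary with the position.

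### B. The hub, and few spare servers

First send uncoded the $N\delta$ packets $V_{k,n}$ with $k\in D_n$. Every other missing packet has $k\notin A_n$, and we attach it to the $(m+1)$-set $B=A_n\cup\{k\}$. Each member of $B$ then wants $N/\binom Km$ packets attached to $B$, and Lemma 1 applies with $d=\delta$. For this a hub sends
$$\binom K{m+1}\frac{N}{\binom Km}(\delta+1)=N\,\frac{(K-m)(\delta+1)}{m+1}$$
packets. Thus $L_{\rm hub}\le L_0$.

Without a hub, cut each $V_{k,n}$ into $t$ equal segments, labelled by the members of $T_n$. Each $i\in B$ applies Lemma 1 to the segments labelled $i$, using zeros for the packets that have no such segment. The coded part now costs $(m+1)/t$ times as much, so
$$L_{\rm wc}\le\frac{QN}K\left(\delta+\frac{(K-m)(\delta+1)}{t}\right)\le\frac{m+1}tL_0.\tag{4}$$

### C. Many spare servers

The loss in (4) comes from the zeros, since a sender knows only some of the packets attached to $B$. We avoid it by coding over smaller sets. Many batches then contribute to each set, and a sender knows about the same amount of data for each receiver. The size of the sets is chosen by the chain rule, as in correlation rounding [13].

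Put $\xi=\sqrt{(\ln m)/m}$. If $2\le m\le64$ then $4\xi\ge1$, and uncoded shuffling suffices. So let $m>64$.

*Choice of the size.* Draw $n$ uniformly, draw $x_0$ uniformly from $T_n$, and list the rest of $A_n$ in uniformly random order as $x_1,\dots,x_{m-1}$. Any given sequence has probability at most $1/\big(\binom Km\,t\,(m-1)!\big)$. This is $m/t$ times its probability under the uniform law on sequences of $m$ distinct servers. The relative entropy with respect to that law is therefore at most $\ln m$.

Let $\kappa_s$ be the expected relative entropy of $x_{s+1}$ given $x_0,\dots,x_s$, with respect to the uniform law on the unused servers. By the chain rule, $\sum_{s=0}^{m-2}\kappa_s\le\ln m$. There are $\lfloor m/2\rfloor\ge m/3$ indices $s$ with $m/2\le s+1\le m-1$. Fix one with $\kappa_s\le3\xi^2$.

Write $i=x_0$, $U=\{x_1,\dots,x_s\}$ and $K'=K-s-1$. We compare two laws for a triple $(i,B,k)$ with $B=U\cup\{k\}$. Under $P$, we take $k=x_{s+1}$. Under $P'$, we take $k$ uniform among the $K'$ servers outside $U\cup\{i\}$. By data processing and Pinsker's inequality,
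$$\sum_{i,B,k}\big(P'(i,B,k)-P(i,B,k)\big)^+\le\sqrt{\kappa_s/2}\le1.3\,\xi.\tag{5}$$
Since $x_1,\dots,x_{s+1}$ are exchangeable given $x_0$, the value $P(i,B,k)$ is the same for all $k\in B$.

*Data shuffling.* Cut each $V_{k,n}$ into equal segments, one for each pair $(i,U)$ that is possible for $n$. Server $i$ is responsible for this segment. In units of $N$ packets, its size is $\Pr(n,i,U)$. Put
$$\rho=\frac{\delta}{m-1},\qquad d=\left\lfloor s\rho+\frac{m\xi}2\right\rfloor .$$
Server $k$ already has the segment if $k=i$ or $k\in U\setminus D_n$. There are three other cases.

1. If $k\in U\cap D_n$, the segment is sent uncoded. The total cost is $\mathbb E|U\cap D_n|=s\rho$.

2. If $k\notin U\cup\{i\}$ and $|U\cap D_n|>d$, it is also sent uncoded. By Hoeffding's inequality for sampling without replacement [14], the total cost is at most $K'\exp(-2(m\xi/2)^2/s)\le K'm^{-1/2}$.

3. The remaining segments are concatenated into one string for each $(i,B,k)$, where $B=U\cup\{k\}$. This string has size at most $K'P'(i,B,k)$. Truncate or pad it to size $K'P(i,B,k)$, which is the same for all $k\in B$. Server $i$ delivers these strings to $B$ by Lemma 1, taking $R_k=U\cap D_n$ on each segment. The total cost is $K'(d+1)/(s+1)$. The parts that were cut off are sent uncoded, at a cost of at most $1.3K'\xi$ by (5).

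*Communication load.* We have $(d+1)/(s+1)\le\rho+\xi+2/m$ and $\rho\le(\delta+1)/m$. The total cost is therefore at most
$$K\left(\frac\delta m+2.3\,\xi+\frac1{\sqrt m}+\frac3m\right)\le K\left(\frac\delta m+4\xi\right).$$
Multiplying by $QN/K$ gives the second upper bound in (2). ∎

## VI. Lower Bounds

In this section the assignment is arbitrary. We use the acyclic bound from index coding [15], averaged over orderings as in [16].

**Lemma 2.** *Fix an execution and any ordering of the servers. Let $g_n$ be the number of servers that precede every member of $T_n$. The load is at least $\frac QK\sum_ng_n$, even with a hub.*

*Proof.* Call $V_{k,n}$ *free* if $k$ precedes every member of $T_n$, and set all other packets to zero. Every free packet known to a server is wanted by an earlier server. By simulating the decoders in order, we recover all free packets from the transmissions alone. There are $\sum_ng_n$ free packets. ∎

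### A. Ranked servers (Theorem 1)

Order the servers uniformly at random, and let $T_n$ consist of the last $t$ members of $A_n$. The position of the first member of $T_n$ is the $(\delta+1)$th smallest element of a uniform $m$-subset of $[K]$. Hence
$$\mathbb E\,g_n=\frac{(\delta+1)(K+1)}{m+1}-1=\delta+\frac{(K-m)(\delta+1)}{m+1}.$$
By Lemma 2, some ordering gives load at least $L_0$, with or without a hub. Under the batch assignment, $\sum_ng_n$ is the same for every ordering. This completes the proof of Theorem 1 and justifies Remark 2. ∎

### B. Isolated groups (Theorem 2)

Let $c=\lceil7\ln m\rceil$ and $t=\lceil m/c+\sqrt{m/c}\,\rceil$. Color the servers independently and uniformly with $c$ colors. Call Subfile $n$ *good* if some color appears at least $t$ times in $A_n$. In that case give $n$ the first such color, and choose $T_n$ within that color. Choose the other sets $T_n$ arbitrarily.

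The color counts $X_1,\dots,X_c$ in $A_n$ are multinomial, so $\Pr(X_j<t\text{ for all }j)\le\prod_j\Pr(X_j<t)$ by [17]. By the central limit theorem, $\Pr(X_1<t)\to\Phi(1)<0.85$, where $\Phi$ is the standard normal distribution function. For large $m$, a subfile therefore fails to be good with probability at most $0.85^c\le1/m$.

Call $V_{k,n}$ *crossing* if $n$ is good and $k$ has a different color from $n$. Fix a color. Let the crossing packets from subfiles of this color vary, and set all other packets to zero. The servers of the other colors then have constant side information and send constant messages. So the messages sent by the fixed color must determine all the varying packets. Summing over the colors, the total transmission is at least as long as all crossing packets together.

For $k\notin A_n$, the color of $k$ is independent of the colors in $A_n$. So for some coloring the number of crossing packets is at least
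$$N\Big(1-\frac1m\Big)(K-m)\Big(1-\frac1c\Big)\ge NK\Big(1-\frac1c-\frac2m\Big),$$
where we used $K\ge m^2$. On the other hand,
$$\frac{L_0}{QN}\le1-\frac t{m+1}\le1-\frac1c-\frac1{\sqrt{mc}}+\frac1m .$$
Thus $(L_{\rm wc}-L_0)/(QN)\ge1/\sqrt{mc}-3/m$. This exceeds $1/(3\sqrt{m\ln m})$ for large $m$. ∎

### C. Capped executions (Theorem 3)

We construct sets $I$ of subfiles and $J$ of servers such that no server of $J$ maps a subfile of $I$. If $\delta=0$, take both sets empty.

Otherwise, sample each subfile with probability $b'/(4pN)$, where $b'=\lfloor b/2\rfloor\ge b/3$. Sample each server with probability $\delta/(4m)$, with all choices independent. Let $I$ consist of the sampled subfiles that are assigned to at most $\delta$ sampled servers. Let $J$ consist of the sampled servers that are assigned at most $b'$ sampled subfiles.

Condition on $n$ and $k$ both being sampled. If $n\notin I$, then at least $\delta$ members of $A_n\setminus\{k\}$ were sampled. By Markov's inequality this has probability at most $1/4$. Likewise $k\notin J$ has probability at most $1/4$. So for some outcome,
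$$|I||J|\ge\frac12\cdot\frac{\alpha}{12}\cdot\frac{\delta}{4m}\,NK=\frac{\alpha\delta}{96m}\,NK .$$

Next give weight 1 to each assigned pair $(n,k)$ in $I\times J$. Bring the total weight of each subfile up to $\delta$ by spreading weight evenly over its other assigned servers. Each of these receives at most $\delta/m$. The total weight at a server is then at most $b'+(p-r)N\le b$.

By the integrality of bipartite flows, there are $0/1$ weights that equal 1 on the assigned pairs in $I\times J$, sum to $\delta$ at each subfile, and sum to at most $b$ at each server. Abort the pairs of weight 1. This execution respects the cap, and Lemma 2 with $J$ placed first gives load at least $\frac QK|I||J|$. This is the first lower bound in (3).

For the second, apply Lemma 2 to the same execution with a uniformly random ordering. Then $\mathbb E\,g_n=(K-t)/(t+1)$. ∎

## VII. Aborted Tasks per Server vs. Communication Load

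We now prove the upper bound in Theorem 3, using the batch assignment. The case $\delta=0$ follows from (4), so let $\delta\ge1$. Raising $\alpha$ only admits more executions, and we will not use the integrality of $b$. We may therefore replace $\alpha$ by $\max\{\alpha,1/\delta\}$. Put
$$\Lambda=\alpha\delta/p\ \ge\ 1/p .$$
It suffices to shuffle with $O(N\Lambda)$ packets. All implied constants are absolute.

### A. Reduction to a bound on weights

A *clique* is a set of missing packets with distinct receivers, in which each receiver knows all the packets but its own. A clique can be delivered with two packets, a special case of an argument of Porter and Wootters [18]. One receiver sends the XOR of the packets wanted by the others, and its own packet is sent uncoded by a server that has it.

Since packets can be split, it suffices to find a fractional cover of the missing packets by cliques, of total weight $O(N\Lambda)$. We use linear programming duality. Fix weights $y(k,n)\ge0$ that vanish for $k\in T_n$ and sum to at most 1 on every clique. We must show that
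$$\sum_{k,n}y(k,n)=O(N\Lambda).$$
A single missing packet is a clique, so $y\le1$.

We pass to a product measure. Let $G$ contain each server independently with probability $p/2$. If $|G|\le m$, draw $n$ uniformly among the subfiles with $A_n\supseteq G$, and put $D=G\cap D_n$ and $Y_k=y(k,n)$. If $|G|>m$, put $D=\emptyset$ and $Y_k=0$. An outcome $\omega$ also includes an independent uniform real number, so that events can be divided in any proportions.

We have $\Pr(|G|\le m)\ge1/2$, and given this event $n$ is uniform by symmetry. So our goal becomes
$$\sum_k\mathbb E\,Y_k=O(\Lambda).\tag{6}$$
We will use the following three facts.

- **(F1)** $|D|\le\delta$, and $\Pr(k\in D)\le\alpha p$ for every $k$.
- **(F2)** $0\le Y_k\le1$, and $Y_k=0$ for $k\in G\setminus D$.
- **(F3)** Let $S\subseteq[K]$. If outcomes $\omega_k$ satisfy $S\setminus\{k\}\subseteq(G\setminus D)(\omega_k)$ for all $k\in S$, then $\sum_{k\in S}Y_k(\omega_k)\le1$.

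Fact (F3) holds because the nonzero terms are the weights of a clique.

### B. Truncated weights

For $J\subseteq[K]$ and $0<\tau\le1$, let $W_{J,\tau}=\sum_{k\in J}\min\{Y_k,\tau\}$.

**Lemma 3.** *For all $x\ge0$,*
$$\Pr\Big(W_{J,\tau}>\frac8p\big(1+\tau(2|D\cap J|+x)\big)\Big)\le2e^{-x}.\tag{7}$$
*Consequently,*
$$\mathbb E\,W_{J,\tau}\le24\Lambda+16\tau\min\{\delta/p,\ \alpha|J|\}.\tag{8}$$

*Proof.* Suppose that the event $\{|D\cap J|=d,\ W_{J,\tau}>w\}$ has probability $\beta>0$. Let $\mathcal H$ be the family of sets $S\subseteq J$ that lie in $(G\setminus D)(\omega)$ for some $\omega$ in this event. For each $S\in\mathcal H$, choose such an outcome $\omega_S$. The family $\mathcal H$ is closed under taking subsets.

Let $\mu_\lambda$ be the law of a subset of $J$ that contains each element independently with probability $\lambda$, and put $\phi(\lambda)=\mu_\lambda(\mathcal H)$. Keeping each element of $G\cap J$ with probability $1/2$ produces the law $\mu_{p/4}$. On our event, the resulting set avoids $D$ with probability $2^{-d}$. Hence $\phi(p/4)\ge\beta2^{-d}$. Since $\phi(p/8)\le1$, the mean value theorem gives a $\lambda\in(p/8,p/4)$ with
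$$-\frac{\phi'(\lambda)}{\phi(\lambda)}\le\frac8p\Big(d+\ln\frac1\beta\Big).$$

For $S\in\mathcal H$, let $\partial(S)$ count the $k\in J\setminus S$ with $S\cup\{k\}\notin\mathcal H$. Differentiating one coordinate at a time (the Margulis–Russo formula) gives
$$\sum_{S\in\mathcal H}\mu_\lambda(S)\,\partial(S)=-(1-\lambda)\phi'(\lambda).$$
By (F2), $Y_k(\omega_S)=0$ for $k\in S$. Therefore
$$w<\tau\,\partial(S)+\sum_{k\notin S:\ S\cup\{k\}\in\mathcal H}Y_k(\omega_S).$$
Multiply by $\mu_\lambda(S)$ and sum over $S\in\mathcal H$. With $S'=S\cup\{k\}$, the last term becomes
$$\frac{1-\lambda}\lambda\sum_{S'\in\mathcal H}\mu_\lambda(S')\sum_{k\in S'}Y_k(\omega_{S'\setminus\{k\}})\le\frac8p\,\phi(\lambda),$$
by (F3). Dividing by $\phi(\lambda)$, we obtain
$$w<\frac8p\Big(1+\tau\Big(d+\ln\frac1\beta\Big)\Big).$$

For $w=\frac8p(1+\tau(2d+x))$, this forces $\beta<e^{-d-x}$. Summing over $d\ge0$ proves (7). Integrating (7) gives $\mathbb E\,W_{J,\tau}\le\frac8p(1+2\tau+2\tau\,\mathbb E|D\cap J|)$, and (8) follows from (F1). ∎

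### C. Rare large weights

A *slice* $v$ consists of an owner $k_v\in[K]$, an event $E_v$, and a number $y_v\ge0$ such that $Y_{k_v}\ge y_v$ on $E_v$.

**Lemma 4.** *Consider a family of slices whose events all have probability $\eta>0$, and in which each server owns at most $\ell$ slices, where $\ell\ge1$. Put*
$$M=\min\Big\{\ell\delta,\ \max_j\sum_v\Pr(j\in D\mid E_v)\Big\}.$$
*Then*
$$\sum_vy_v\le\frac{32}p\Big(M+\ell\ln\frac e\eta\Big).$$

*Proof.* Put $\pi=p/\big(16(M+\ell\ln(e/\eta))\big)$. We build a random family of slices to which (F3) applies, and which contains each slice with probability at least $\pi/2$.

*Activation.* Each server independently activates at most one of its slices, each with probability $\pi$. Let $S$ be the set of servers with an active slice. Put $\gamma_j=\Pr(j\in S)$ and $\theta_j=2\gamma_j/p$. Then
$$\theta_j\le\theta:=\frac{2\pi\ell}p\le\frac1{8\ln(e/\eta)}.$$

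*Choice of outcomes.* Fix a slice $v$ with owner $k$. Let $R$ contain each $j\ne k$ with probability $\theta_j$, independently of everything else, and put $U=G\cap R$. The law $\sigma$ of $U$ is also the law of $S\setminus\{k\}$. Let $P_v$ be the joint law of $(\omega,U)$ given $E_v$, and let $\sigma_v$ be its marginal on $U$.

Conditioning on $E_v$ changes the law of $G$ by a relative entropy of at most $\ln(1/\eta)$. Expand this by the chain rule, with one term for each server. The unconditioned law is a product. By convexity, the relative entropy of the coordinates in any fixed set is then at most the sum of their terms. Averaging over $R$ gives Shearer's inequality in the form
$$\mathrm{KL}(\sigma_v\|\sigma)\le\theta\ln(1/\eta)\le1/8 .$$
By Pinsker's inequality, $\sigma_v$ and $\sigma$ are within total variation distance $1/4$.

When $v$ is active, set $U=S\setminus\{k\}$. With probability $\min\{1,\sigma_v(U)/\sigma(U)\}$, declare $v$ *successful* and draw $\omega_v$ from $P_v(\cdot\mid U)$. An active slice fails with probability at most $1/4$. On success, $\omega_v\in E_v$ and $S\setminus\{k\}\subseteq G(\omega_v)$. Moreover, given that $v$ is active, the law of $(\omega_v,U)$ restricted to success is dominated by $P_v$.

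*Conflicts.* A *conflict* is a pair $(v,j)$ such that $v$ is successful and $j\in(S\setminus\{k_v\})\cap D(\omega_v)$. By the domination just noted,
$$\Pr\big((v,j)\text{ is a conflict}\big)\le\pi\,\theta_j\Pr(j\in D\mid E_v).$$

If $M=\ell\delta$, we discard $v$ for each conflict $(v,j)$. An active slice is then discarded with probability at most $\theta\delta=2\pi M/p\le1/8$.

Otherwise, we discard the active slice of $j$ for each conflict $(v,j)$. Given $j\in S$, this has probability at most $\pi\theta_jM/\gamma_j=2\pi M/p\le1/8$. This probability does not depend on which slice of $j$ is active, because the other servers' choices depend on $j$ only through $S$.

In both cases, each slice is successful and retained with probability at least $\pi/2$. No conflict remains among the retained successful slices, so by (F3) their numbers $y_v$ sum to at most 1. Taking expectations gives $\sum_vy_v\le2/\pi$. ∎

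We record one consequence. Let $f_k$ be the nonincreasing rearrangement of $Y_k$ on $(0,1]$. Give each server one slice of probability $\eta$ on which $Y_k\ge f_k(\eta)$. Lemma 4 with $\ell=1$ yields $\sum_kf_k(\eta)\le\frac{32}p(\delta+\ln(e/\eta))$. Integrate over $0<\eta\le\alpha$, and use $\alpha(2+\ln(1/\alpha))\le2$. For any events $H_1,\dots,H_K$ of probability at most $\alpha$ each, this gives
$$\sum_k\mathbb E[Y_k\mathbf 1_{H_k}]\le\frac{32}p(\alpha\delta+2)\le96\Lambda.\tag{9}$$

### D. Proof of (6)

Let $z_k$ be the least $z\ge0$ with $\Pr(Y_k>z)\le\sqrt\alpha$. Call $Y_k$ *small* if $Y_k\le\max\{z_k,\alpha\}$, and *large* otherwise.

*Small weights.* Let $J_1=\{k:z_k>\alpha\}$ and $J_2=\{k:z_k>\sqrt\alpha\}\subseteq J_1$. The small weights sum to at most
$$W_{[K],\alpha}+W_{J_1,\sqrt\alpha}+W_{J_2,1}.$$
We apply (8) to each term.

1. First, $\mathbb E\,W_{[K],\alpha}\le40\Lambda$.
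2. Each $k\in J_1$ contributes at least $\alpha^{3/2}$ to the first expectation. So $\alpha^{3/2}|J_1|\le40\Lambda$, and $\mathbb E\,W_{J_1,\sqrt\alpha}\le24\Lambda+16\alpha^{3/2}|J_1|=O(\Lambda)$.
3. Each $k\in J_2$ contributes at least $\alpha$ to the second expectation. So $\alpha|J_2|=O(\Lambda)$, and $\mathbb E\,W_{J_2,1}\le24\Lambda+16\alpha|J_2|=O(\Lambda)$.

*Large weights.* Let $\Gamma$ be the event $W_{[K],\alpha}\le32\Lambda$. By (7) with $x=\delta$, its complement has probability at most $2e^{-\delta}\le1/\delta\le\alpha$. By (9), the complement contributes at most $96\Lambda$ to (6).

Let $Z_k$ be the event that $\Gamma$ holds and $Y_k$ is large. Then $\Pr(Z_k)\le\sqrt\alpha$, and each outcome lies in at most $32\Lambda/\alpha=32\delta/p$ of the events $Z_k$.

Cut $Z_k$, in decreasing order of $Y_k$, into pieces of probability $\alpha$, with the last piece possibly smaller. Make each full piece a slice $v$, where $y_v$ is the minimum of $Y_k$ on it. By (9), the first pieces contribute at most $96\Lambda$ in total. Each later piece contributes at most $\alpha y_v$, where $v$ is the piece before it. It remains to bound $\alpha\sum_vy_v$.

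Each server owns at most $\alpha^{-1/2}$ slices. For every $j$, (F1) gives
$$\sum_v\Pr(j\in D\mid E_v)=\frac1\alpha\,\mathbb E\Big[\mathbf 1_{j\in D}\sum_v\mathbf 1_{E_v}\Big]\le\frac1\alpha\cdot\alpha p\cdot\frac{32\delta}p=32\delta .$$
Lemma 4 with $\eta=\alpha$ and $\ell=\alpha^{-1/2}$ now yields
$$\alpha\sum_vy_v\le\frac{32}p\Big(32\alpha\delta+\sqrt\alpha\,\ln\frac e\alpha\Big)=O(\Lambda).$$
This proves (6) and completes the proof of Theorem 3. ∎

## VIII. Conclusion

Spare Map assignments cost no communication to first order when the finishers are uniformly random. When the finishers are arbitrary and the reducers are fixed, the minimax load for fixed $p>r$ is asymptotic to $QN(1-r/p)$. In the range of Theorem 3, capping each server's aborted tasks at a fraction $\alpha$ multiplies this penalty by $\Theta(\alpha)$.

Several questions remain open. We have not found the exact value of $L_{\rm wc}$ for finite $m$, which by Theorem 2 can exceed $L_0$. We have not determined the constant in Theorem 3, and its scheme comes from a linear program of exponential size. Finally, our upper bounds use the batch assignment, and it would be useful to know how few subfiles suffice.

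## References

[1] S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "Coded MapReduce," arXiv:1512.01625, 2015.

[2] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," in *Proc. OSDI*, 2004.

[3] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[4] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, 2016.

[5] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018; arXiv:1604.07086.

[6] S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "A unified coding framework for distributed computing with straggling servers," arXiv:1609.01690, 2016.

[7] J. Zhang and O. Simeone, "Improved latency-communication trade-off for Map-Shuffle-Reduce systems with stragglers," arXiv:1808.06583, 2018.

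[8] Q. Yan, M. Wigger, S. Yang, and X. Tang, "A fundamental storage-communication tradeoff for distributed computing with straggling nodes," arXiv:1901.07793, 2019.

[9] C. Li, M. Cheng, and Y. Wu, "Dynamic coded distributed computing with joint file placement and Reduce function reassignment," arXiv:2609.39373, 2026.

[10] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300, 2022.

[11] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, 2006.

[12] W. Halbawi, N. Azizan, F. Salehi, and B. Hassibi, "Improving distributed gradient descent using Reed–Solomon codes," in *Proc. ISIT*, 2018.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

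[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[15] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[16] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. ITW*, 2016.

[17] C. L. Mallows, "An inequality involving multinomial probabilities," *Biometrika*, 1968.

[18] A. Porter and M. Wootters, "Embedded index coding," arXiv:1904.02179, 2019.
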